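# A Global Maximum Principle for Fully Coupled Forward-Backward Stochastic Systems with Controlled Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for predictable control of fully coupled forward-backward stochastic differential equations with jumps (FBSDEJs). The control domain need not be convex, and the dimensions and the σ-finite jump intensity are arbitrary. The state equation is assumed to be well posed and stable in $L^2$ from every stopping time, as it is under monotonicity conditions. The maximum condition is nonlocal, and the martingale integrands in it are determined by a nonlinear consistency equation. We show that this equation is uniquely solvable, without any smallness condition, when the derivative of the jump coefficient in the jump integrand is a multiplication operator plus a compact operator. For variations that preserve the diffusion coefficient and change the jumps by a finite-variation term, first derivatives of the data suffice. For general variations we also assume second derivatives and a fourth-moment condition on the linearized system, which is void for affine dynamics. The principle allows an arbitrary change of control after a jump, so it can reject controls that pass every spike test. A linear quadratic example shows that the maximum condition of Shi (2012) does not hold as stated.

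## 1. Introduction

### 1.1. Basic Notations

Fix $T>0$. The filtration $\{\mathcal F_t\}$ is the usual augmentation of the one generated by a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ on $(0,T]\times\mathbf E$. Here $\mathbf E$ is a standard Borel space, the compensator is $\pi(de)dt$ with $\pi$ σ-finite, and $\widetilde N$ is the compensated measure. We enumerate the atoms of $N$ as $(\tau_j,e_j)$, with stopping times $\tau_j$; statements about them are understood on $\{\tau_j\le T\}$. We write $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal F_\tau]$, and "a.e." refers to $dt\otimes d\mathbf P$.

Put $\mathsf H^m=\mathbf R^{m\times d}\times L^2(\pi;\mathbf R^m)$. For $\zeta=(z,c)\in\mathsf H^m$ we abbreviate
$$\zeta\,dM=z\,dW+\int_{\mathbf E}c(e)\widetilde N(de\,dt).$$
Points of $\mathbb M=\mathbf R^n\times\mathbf R^m\times\mathsf H^m$ are written $\theta=(x,y,\zeta)$. For a stopping time $\tau\le T$, let $\mathcal M[\tau,T]$ be the space of processes $\Theta=(x,y,\zeta)$, with $x,y$ adapted and càdlàg and $\zeta$ predictable, for which
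$$|\Theta|_\tau^2:=\sup_{\tau\le t\le T}\big(|x(t)|^2+|y(t)|^2\big)+\int_\tau^T|\zeta(t)|^2dt$$
is integrable. Set $\|\Theta\|_\tau^2=\mathbb E_\tau|\Theta|^2_\tau$. Inside coefficients and integrands, càdlàg processes are evaluated at their left limits.

### 1.2. Formulation of the Problem and the Basic Assumption

Let $\mathbf U\subset\mathbf R^k$ be a nonempty Borel set. The admissible class $\mathcal U$ is any class of square-integrable predictable $\mathbf U$-valued processes that contains the constants and is closed under pasting two controls along a predictable set. The class used in [1] is an example. With $\Sigma=(\sigma,g)\in\mathsf H^n$, the state equation is
$$
\begin{aligned}
dx&=b(t,\Theta,u)\,dt+\Sigma(t,\Theta,u)\,dM, & x(0)&=x_0,\\
dy&=-f(t,\Theta,u)\,dt+\zeta\,dM, & y(T)&=h(x(T)),
\end{aligned}\tag{1.1}
$$
and the cost is
$$J(u)=\mathbb E\Big[\int_0^Tl(t,\Theta,u)\,dt+\phi(x(T))\Big]+\gamma(y(0)).\tag{1.2}$$
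The maps $b,\Sigma,f,l$ are jointly measurable and predictable in $(t,\omega)$. The maps $h,\phi$ may be $\mathcal F_T$-measurable.

**Problem C.** Minimize $J$ over $\mathcal U$.

A *forcing* is a quadruple $\mathfrak f=(b^\circ,\Sigma^\circ,f^\circ,h^\circ)$ of three predictable processes and an $\mathcal F_T$-measurable variable such that
$$|\mathfrak f|_\tau^2=\int_\tau^T(|b^\circ|^2+|\Sigma^\circ|^2+|f^\circ|^2)\,dt+|h^\circ|^2$$
is integrable. It acts by being added to $(b,\Sigma,f,h)$.

**(H0)** *For every stopping time $\tau\le T$, control $u\in\mathcal U$, initial value $x(\tau)=\xi\in L^2(\mathcal F_\tau)$ and forcing $\mathfrak f$, system (1.1) has a solution in $\mathcal M[\tau,T]$. There is a constant $K$ such that any two solutions with the same $\tau$ and $u$ satisfy*
$$\mathbb E|\Theta-\Theta'|_\tau^2\le K^2\,\mathbb E\big(|\xi-\xi'|^2+|\mathfrak f-\mathfrak f'|^2_\tau\big).\tag{1.3}$$

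This asks more than the corresponding hypothesis of [1], which concerns time zero only. It holds under the monotonicity conditions of Proposition 2.2, which are of the kind invoked there.

### 1.3. Earlier Work and Contributions of the Paper

Peng [2] proved the maximum principle for diffusions with a nonconvex control domain, and Tang and Li [3] proposed its analogue with jumps. Yong [4] and Wu [5] treated forward-backward systems by regarding $z$ as a control. Shi [1] applied that reduction to Problem C. His Theorem 2.1 is a quadratic maximum condition in which $z$ and $c$ keep their optimal values while $u$ varies.

For Brownian noise, Hu [6] discovered that $z$ has to move with $u$. Hu, Ji and Xue [7] found that, under full coupling, this shift solves an algebraic equation. They assume scalar $y$, weak coupling, and either a bounded adjoint integrand or a diffusion coefficient linear in $z$. In [8], weak coupling is replaced by a list of hypotheses that includes solvability of the algebraic equation. Li and Wei [9] solve a related equation for $z$ under monotonicity.

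With jumps, Hao and Meng [10] treat an uncontrolled jump coefficient. Song, Tang and Wu [11] use progressive controls that are left unchanged at jump times. Wang, Si and Shi [12] extend that approach to scalar, weakly coupled FBSDEJs with $g$ independent of $z$, and note that it gives no information at jump times.

The closest result for predictable controls is that of Ma, Meng and Tang [13]. They show that the quadratic jump term of [3] fails in general, and replace it by the exact Taylor remainder of the conditional cost after a jump. Their theorem concerns forward equations with finite $\pi$, invertible jump maps and data with more than $n/2+6$ derivatives. Our term $\mathcal E$ below extends their remainder, and our consistency equation extends the algebraic equation of [7].

This paper adds the following.

1. We obtain a maximum principle for predictable controls when every coefficient may depend on $(x,y,z,c,u)$, with arbitrary $n,m,d$ and σ-finite $\pi$. Besides (H0), it requires the regularity conditions (H1), (H2) and the moment condition (H3).
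2. Unique solvability of the consistency equation is proved from (H0) and (H1). This equation is infinite dimensional and involves the nonlinear response of the whole system to a jump.
3. For diffusion-preserving variations of finite variation, (H2) and (H3) are not needed.
4. The control may be replaced by any other control after a jump. This yields global conditions of Weierstrass type.

Section 2 states the theorem and Section 3 proves it. Section 4 contains examples, including a counterexample to [1, Theorem 2.1]. Section 5 concludes.

## 2. The Main Result and Special Cases

**(H1)** *Each $F\in\{b,\Sigma,f\}$ is $L$-Lipschitz and Gâteaux differentiable in $\theta$, with $|F(t,0,u)|\le L(1+|u|)$. Both $F_\theta$ and its adjoint are continuous in $\theta$ for the strong operator topology. The maps $h,\phi,\gamma,l$ are $C^1$ in the state variables, $h(0)\in L^2$, $\phi(0)\in L^1$, and*
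$$|h_x|\le L,\quad|\phi_x|\le L(1+|x|),\quad |l(t,0,u)|\le L(1+|u|^2),\quad|l_\theta|\le L(1+|\theta|+|u|).$$
*At each point, $g_c$ is the sum of a compact operator and multiplication by a bounded matrix function of $e$.*

The last condition is used only in Step 5. It covers the usual models, in which $g(e)$ depends on $c$ through the value $c(e)$ and finitely many integrals of $c$.

Fix $\bar u\in\mathcal U$ with state $\bar\Theta=(\bar x,\bar y,\bar\zeta)$. A bar on a coefficient means evaluation at $(t,\bar\Theta(t),\bar u(t))$. The Hamiltonian is
$$H(t,\theta,u)=\langle p,b\rangle-\langle q,f\rangle+\langle\kappa,\Sigma\rangle-l,$$
where the square-integrable processes $(p,q,\kappa)$, with values in $\mathbf R^n\times\mathbf R^m\times\mathsf H^n$, solve the adjoint equation of [1]:
$$
\begin{aligned}
dp&=-\bar H_x\,dt+\kappa\,dM, & p(T)&=-\Psi_x(\bar x(T)),\\
dq&=-\bar H_y\,dt-\bar H_\zeta\,dM, & q(0)&=\gamma_y(\bar y(0)).
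\end{aligned}\tag{2.1}
$$
Here $\Psi(x)=\phi(x)+\langle q(T),h(x)\rangle$.

Let $\Phi^\tau=(X^\tau,Y^\tau,Z^\tau)$ be the solution, with $n$ columns, of (1.1) linearized along $(\bar\Theta,\bar u)$ on $[\tau,T]$, with $X^\tau(\tau)=\mathrm{Id}$. Put
$$A(t)=Y^t(t).\tag{2.2}$$

The second-order part of the theorem uses two more hypotheses, both at $u=\bar u(t)$.

**(H2)** *For $F\in\{b,\Sigma,f,h\}$ there is a Borel seminorm $[\cdot]_F$, with values in $[0,\infty]$, such that*
$$|(F_\theta(\theta+w')-F_\theta(\theta))w|\le[w]_F\min\{[w']_F,\,|w'|^{1/2}\}\quad\text{whenever }[w]_F<\infty.\tag{2.3}$$
*Moreover, $F$ is $C^2$ along each finite-dimensional subspace on which $[\cdot]_F$ is finite. The derivatives $l_\theta,\phi_x$ are $L$-Lipschitz, and $l,\phi$ are $C^2$ along finite-dimensional subspaces.*

For a $C^2$ map with bounded first and second derivatives one can take $[w]=C|w|$, omitting variables that enter only through an additive linear term. A smooth nonlinearity in $c(e)$ is covered by adding $C\|c\|_{L^4(\pi)}$, because $\||c'|\wedge1\|_{L^4}\le\|c'\|_{L^2}^{1/2}$. The seminorm of a matrix is the sum over its columns.

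**(H3)** *For every stopping time $\tau\le T$, the following variable is integrable:*
$$V_4^\tau=\Big(\int_\tau^T([\Phi^\tau]_b^2+[\Phi^\tau]_f^2)\,dt\Big)^2+\int_\tau^T[\Phi^\tau]_\Sigma^4\,dt+[X^\tau(T)]_h^4.$$

Under (H2) and (H3), the second-order adjoint process is the symmetric matrix
$$P(t)=\mathbb E_t\Big[\int_t^T\bar H_{\theta\theta}(\Phi^t,\Phi^t)\,ds-X^t(T)^\top\Psi_{xx}(\bar x(T))X^t(T)\Big].\tag{2.4}$$

We next describe the response to a jump. A *branch* is a pair $(v,E_0)$ with $v\in\mathcal U$ and $E_0\subset\mathbf E$ of finite measure; $E_0=\emptyset$ is allowed. After $\tau_j$, let $v_j=v$ if $e_j\in E_0$, and $v_j=\bar u$ otherwise. For $\xi\in\mathbf R^n$, let $\Theta^{j,\xi}$ solve (1.1) on $[\tau_j,T]$ with control $v_j$ and initial value $\bar x(\tau_j)+\xi$. Two predictable fields are defined by their values at the atoms:
$$
\begin{aligned}
\mathcal Y(\tau_j,e_j,\xi)&=y^{j,\xi}(\tau_j)-\bar y(\tau_j),\\
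\mathcal E(\tau_j,e_j,\xi)&=\mathbb E_{\tau_j}\Big[\int_{\tau_j}^T\big(l(t,\Theta^{j,\xi},v_j)-\bar l\,\big)dt+\phi(x^{j,\xi}(T))-\phi(\bar x(T))\Big]\\
&\quad+\langle p(\tau_j),\xi\rangle+\langle q(\tau_j),\mathcal Y(\tau_j,e_j,\xi)\rangle .
\end{aligned}\tag{2.5}
$$

Given $u\in\mathcal U$, the *consistency equation* for $S=(\Delta\sigma,\Delta g)\in\mathsf H^n$ and $\Delta\zeta=(\Delta z,\Delta c)\in\mathsf H^m$ is
$$
\begin{gathered}
S=\Sigma(t,\bar x,\bar y,\bar\zeta+\Delta\zeta,u(t))-\bar\Sigma(t),\\
\Delta z=A(t)\Delta\sigma,\qquad\Delta c(e)=\mathcal Y(t,e,\Delta g(e)).
\end{gathered}\tag{2.6}
$$
In terms of its solution, put
$$
\begin{aligned}
\mathcal G(t)={}&\bar H(t)-H(t,\bar x,\bar y,\bar\zeta+\Delta\zeta,u(t))+\langle\bar H_\zeta(t),\Delta\zeta\rangle\\
&-\tfrac12\operatorname{tr}\big(\Delta\sigma^\top P(t)\Delta\sigma\big)+\int_{\mathbf E}\mathcal E(t,e,\Delta g(e))\,\pi(de).
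\end{aligned}\tag{2.7}
$$
The term with $P$ is omitted where $\Delta\sigma=0$.

**Theorem 2.1.** *Assume (H0) and (H1). Let $\bar u,u\in\mathcal U$, and let $(v,E_0)$ be any branch.*

*(i) Equation (2.1) has a unique solution. The objects $A,\mathcal Y,\mathcal E$ have predictable versions, and so does $P$ under (H2) and (H3).*

*(ii) Equation (2.6) has a predictable solution, which is unique a.e.*

*(iii) If $\bar u$ is optimal, then a.e. on the set*
$$\mathcal D=\{\Delta\sigma=0,\ \Delta g\in L^1(\pi)\}$$
*the integral in (2.7) converges absolutely and*
$$\mathcal G(t)\ge0.\tag{2.8}$$

*(iv) If $\bar u$ is optimal and (H2), (H3) also hold, the conclusions of (iii) hold a.e. on $[0,T]\times\Omega$.*

The hypotheses can be checked as follows.

**Proposition 2.2.** *Assume (H1).*

*(a) (H0) holds if $b,\Sigma$ do not depend on $(y,\zeta)$. It also holds if, for some $m\times n$ matrix $G$ of full rank and constants $\beta_i\ge0$, increments at fixed $u$ (denoted by hats) satisfy*
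$$
\begin{gathered}
\langle G\hat b,\hat y\rangle+\langle G\hat\Sigma,\hat\zeta\rangle-\langle\hat f,G\hat x\rangle\le-\beta_1|G\hat x|^2-\beta_2(|G^\top\hat y|^2+|G^\top\hat\zeta|^2),\\
\langle\hat h,G\hat x\rangle\ge\beta_3|G\hat x|^2,
\end{gathered}
$$
*where either $m\ge n$ and $\beta_1,\beta_3>0$, or $n\ge m$ and $\beta_2>0$.*

*(b) If $b,\Sigma,f,h$ are affine in the state variables, then (2.3) and (H3) hold with zero seminorms.*

*(c) Assume (H0) and (H2), with $[(x,y,\zeta)]_\Sigma\le C(|x|+|y|)$ and the other seminorms bounded by $C|\cdot|$. Then (H3) holds if $\mathbb E\sup_t|X^\tau(t)|^4<\infty$ for all $\tau$. This is automatic if $b,\Sigma$ do not depend on $\zeta$ and $g_x,g_y$ are bounded in $L^4(\pi)$.*

*Proof.* (a) The decoupled case is standard. In the monotone case we use the continuation argument of [14, 15]. Let $D^2$ be the expectation on the right of (1.3), and $Q^2$ the one on the left. Itô's formula for $\langle G\hat x,\hat y\rangle$ bounds the three terms carrying the $\beta_i$ by $CDQ$. This controls $\hat x$ and $\hat x(T)$ in the first alternative, and $(\hat y,\hat\zeta)$ in the second. The usual forward and backward estimates then give $Q^2\le C(DQ+D^2)$, which is (1.3).

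The constant is uniform along the segment joining $(b,\Sigma,f,h)$ to $(0,0,\beta_1Gx,\beta_3Gx)$ in the first alternative, and to $(-\beta_2G^\top y,-\beta_2G^\top\zeta,0,0)$ in the second. These endpoint systems are decoupled. The contraction principle carries solvability along the segment in steps of fixed length.

(b) is immediate.

(c) Lemma 3.2 below gives $|Y^\tau(s)|^2+\mathbb E_s\int_s^T|Z^\tau|^2dr\le C|X^\tau(s)|^2$ at stopping times $s\ge\tau$. Garsia's inequality [16, Chapter VI] then gives $\mathbb E(\int|Z^\tau|^2dr)^2\le C\,\mathbb E\sup|X^\tau|^4$, and (H3) follows. In the last case, the coefficients of the equation for $X^\tau$ are bounded by $C|X^\tau|$, the jump coefficient in both $L^2(\pi)$ and $L^4(\pi)$. The standard fourth-moment estimate for jump equations applies. ∎

We record four special cases.

**(1) Forward systems.** Here $q=0$ and $\Delta\zeta=0$. For $E_0=\emptyset$, the field $\mathcal E$ is the Taylor remainder of the conditional cost, and (2.8) is the inequality of [13]. By Proposition 2.2(c), it holds for σ-finite $\pi$ and $C^2$ data with bounded second derivatives, provided $g_x$ is bounded in $L^2\cap L^4(\pi)$. The jump map need not be invertible.

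**(2) Systems without jumps.** Equation (2.6) becomes the algebraic equation of [7],
$$\Delta z=A\big[\sigma(t,\bar x,\bar y,\bar z+\Delta z,u)-\bar\sigma\big].$$
Part (ii) solves it in all dimensions under (H0) and (H1).

**(3) Full coupling through finitely many jumps.** If $\pi$ is finite and $\sigma=\sigma(t,x,y)$, then $\mathcal D$ has full measure. The whole principle then holds under (H0) and (H1), with $b,g,f,l$ depending on all of $(x,y,z,c,u)$.

**(4) A global minimum property at jump times.** Assume (H0) and (H1), let $\bar u$ be optimal, and suppose that $b,\Sigma,f,l$ do not depend on $c$. For $u=\bar u$ the solution of (2.6) is $S=0$, so (2.8) reads $\int_{E_0}\mathcal E(t,e,0)\pi(de)\ge0$. Let $E_0$ range over a countable generating ring. It follows that, at each jump time $\tau_j$, the control $\bar u$ minimizes
$$\mathbb E_{\tau_j}\Big[\int_{\tau_j}^Tl\,dt+\phi(x(T))\Big]+\langle q(\tau_j),y(\tau_j)\rangle$$
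among all admissible controls of the system restarted from $\bar x(\tau_j)$. No convexity is involved.

## 3. Proof of the Main Theorem

We construct an explicit process that solves the perturbed system up to an error $O(\varepsilon)$ in $L^2$. By stability it is $O(\varepsilon)$-close to the true state. The adjoint equation then makes the effect of this error on the Lagrangian $o(\varepsilon)$. Steps 1–3 prove (i), Steps 4–5 prove (ii), and Steps 6–8 prove (iii) and (iv).

### Step 1 (approximate solutions and linearization)

Solutions can be pasted along events of $\mathcal F_\tau$. Hence (1.3) also holds with $\mathbb E_\tau$ in place of $\mathbb E$.

Let $\Theta\in\mathcal M[\tau,T]$, a control and a forcing be given. Let $(x^\circ,y^\circ)$ start from $(x(\tau),y(\tau))$, with differentials equal to the right-hand sides of the forced system evaluated along $\Theta$. The *defect* of $\Theta$ is
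$$\mathfrak d=\sup_{[\tau,T]}\big(|x-x^\circ|+|y-y^\circ|\big)+|y(T)-h(x(T))-h^\circ|.$$

**Lemma 3.1.** *The solution $\Theta'$ with the same control, forcing and initial value $x(\tau)$ satisfies $\|\Theta-\Theta'\|_\tau^2\le C\,\mathbb E_\tau\mathfrak d^2$.*

*Proof.* By the Lipschitz conditions, $(x^\circ,y^\circ,\zeta)$ is an exact solution for a forcing $\mathfrak f+\mathfrak f'$ with $|\mathfrak f'|_\tau\le C\mathfrak d$. Apply (1.3). ∎

**Lemma 3.2.** *Let $\Theta$ be an unforced solution on $[\tau,T]$, for any control. The system linearized along $\Theta$, with initial value $\xi$ and forcing $\mathfrak f$, has a unique solution $w$, and*
$$\|w\|_\tau^2\le K^2(|\xi|^2+\mathbb E_\tau|\mathfrak f|_\tau^2).$$
*If $\Theta^\delta$ has initial value $x(\tau)+\delta\xi$ and forcing $\delta\mathfrak f$, then $(\Theta^\delta-\Theta)/\delta\to w$ in $\mathcal M[\tau,T]$.*

*Proof.* The quotients $w^\delta$ are bounded by (1.3). They solve linear systems with coefficients $F^\delta_\theta=\int_0^1F_\theta(\Theta+r\delta w^\delta)\,dr$. Pass to a subsequence along which $w^\delta$ and its endpoint values converge weakly in $L^2$. By (H1) and dominated convergence, $(F_\theta^\delta)^*\to F_\theta^*$ strongly on $L^2$. Hence the weak limit solves the linearized system.

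Conversely, if $w$ is any solution, then $\Theta+\delta w$ solves the nonlinear system with forcing $\delta\mathfrak f+o(\delta)$ in $L^2$. Now (1.3) gives strong convergence, uniqueness and the estimate. ∎

### Step 2 (duality)

Let $w=(x,y,\zeta)$ solve the system linearized along $\bar\Theta$, with $x(0)=0$ and forcing $\mathfrak f$. By Lemma 3.2 and the Riesz theorem, there are unique square-integrable predictable $\tilde p,\tilde q,\tilde\kappa$ and a unique $\tilde q_T\in L^2(\mathcal F_T)$ such that, for every $\mathfrak f$,
$$
\begin{aligned}
&\mathbb E\Big[\int_0^T\bar l_\theta w\,dt+\phi_x(\bar x(T))x(T)\Big]+\gamma_y(\bar y(0))y(0)\\
&\qquad=\mathbb E\langle\tilde q_T,h^\circ\rangle-\mathbb E\int_0^T\big(\langle\tilde p,b^\circ\rangle+\langle\tilde\kappa,\Sigma^\circ\rangle-\langle\tilde q,f^\circ\rangle\big)dt .
\end{aligned}\tag{3.1}
$$
Itô's formula for $\langle p,x\rangle+\langle q,y\rangle$ shows that every solution of (2.1) satisfies (3.1). This proves uniqueness.

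For existence, evaluate $\bar H_\theta$ at $(\tilde p,\tilde q,\tilde\kappa)$ and $\Psi$ at $\tilde q_T$. Then (2.1) has known drivers, and we let $(p,q,\kappa)$ be its solution. Every square-integrable process with $dx=\alpha\,dt+S\,dM$, $dy=\beta\,dt+\zeta\,dM$ and $x(0)=0$ arises from some forcing. Comparing Itô's formula with (3.1) gives
$$\mathbb E\langle\tilde q_T-q(T),y(T)\rangle=\mathbb E\int_0^T\big(\langle\tilde p-p,\alpha\rangle+\langle\tilde\kappa-\kappa,S\rangle+\langle\tilde q-q,\beta\rangle\big)dt.$$
By martingale representation, $\alpha,\beta,S$ and $y(T)$ can be chosen independently. All four differences therefore vanish, and $(p,q,\kappa)$ solves (2.1).

For any $w=(x,y,\zeta)\in\mathcal M[\tau,T]$ and control $u'$, define
$$
\begin{aligned}
\mathcal B_\tau(w,u')={}&\Psi(\bar x(T)+x(T))-\Psi(\bar x(T))-\Psi_x(\bar x(T))x(T)\\
&-\int_\tau^T\big[H(t,\bar\Theta+w,u')-\bar H-\langle\bar H_\theta,w\rangle\big]dt .
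\end{aligned}
$$
If $\bar\Theta+w$ solves (1.1) on $[\tau,T]$ with control $u'$, the same Itô formula gives
$$
\begin{aligned}
\mathbb E_\tau\mathcal B_\tau(w,u')={}&\mathbb E_\tau\Big[\int_\tau^T\big(l(t,\bar\Theta+w,u')-\bar l\,\big)dt+\phi(\bar x(T)+x(T))-\phi(\bar x(T))\Big]\\
&+\langle p(\tau),x(\tau)\rangle+\langle q(\tau),y(\tau)\rangle .
\end{aligned}
$$
Exact cost identities of this kind are used for forward systems in [13, 17]. Write $w^{j,\xi}=\Theta^{j,\xi}-\bar\Theta$. Taking $\tau=\tau_j$, and then $\tau=0$ with $x(0)=0$, we obtain
$$\mathcal E(\tau_j,e_j,\xi)=\mathbb E_{\tau_j}\mathcal B_{\tau_j}(w^{j,\xi},v_j),\qquad J(u')-J(\bar u)=\mathbb E\mathcal B_0(w,u')+o(|y(0)|).\tag{3.2}$$

Put
$$
\begin{aligned}
\Lambda&=1+|p|+|q|+|\kappa|+|\bar\Theta|+|\bar u|+|u|+|v|,\\
V_0&=1+\int_0^T\Lambda^2dt+\sup_t(|p|^2+|q|^2+|\bar x|^2).
\end{aligned}
$$
For $u'$ pasted from $\bar u,u,v$ we have $|H_\theta(\bar\Theta+w,u')|\le C(\Lambda+|w|)$. Consequently
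$$
\begin{gathered}
|\mathcal B_\tau(w,u')-\mathcal B_\tau(w',u')|\le C\big(V_0^{1/2}+|w|_\tau+|w'|_\tau\big)|w-w'|_\tau,\\
|\mathcal B_\tau(0,u')|\le CV_0,\qquad\mathcal B_\tau(0,\bar u)=0.
\end{gathered}\tag{3.3}
$$
Regarding $\bar\Theta$ as a forced solution for the control $v_j$, we also get
$$\|w^{j,\xi}\|^2_{\tau_j}\le C\big(|\xi|^2+\mathbf 1_{E_0}(e_j)\mathbb E_{\tau_j}V_0\big),\qquad\|w^{j,\xi}-w^{j,\xi'}\|_{\tau_j}\le K|\xi-\xi'|.\tag{3.4}$$

### Step 3 (predictable versions)

Given $\mathcal F_{\tau_j}$-measurable variables $r_j$, there is a predictable function $r(t,e)$ with $r(\tau_j,e_j)=r_j$. Indeed, we may assume that the $r_j$ are bounded. The process $r_j\mathbf 1_{\{t\ge\tau_j\}}$ has a continuous compensator, so we can take the jump integrand in the representation of the compensated process and sum over $j$.

By the compensation formula, a relation between predictable functions holds $dt\,d\mathbf P\,d\pi$-almost everywhere if and only if it holds almost surely at every atom. For an adapted càdlàg process $r$, we write $r^+(t,e)$ for the predictable function with values $r(\tau_j)$.

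Apply this construction to (2.5) for rational $\xi$, and extend by continuity using (3.2)–(3.4). This defines $\mathcal Y$ and $\mathcal E$. The field $\mathcal Y$ is $K$-Lipschitz in $\xi$, and $\mathcal Y(t,e,0)=0$ for $e\notin E_0$. Approximation by simple variables shows that (2.5) remains true for $\xi\in L^2(\mathcal F_{\tau_j})$.

For a stopping time $a\le T$, let
$$a'=\inf\{s\ge a:|X^a(s)-\mathrm{Id}|>1/2\}\wedge T,$$
using the operator norm. We call $]a,a']$ a *chart*. By right continuity, $a'>a$ on $\{a<T\}$.

Countably many charts cover $[0,T]\times\Omega$ up to a null set. To see this, consider the stopping times $a$ for which $]0,a]$ is so covered. They are closed under countable suprema, so one of them has maximal expectation. Since $a'$ then has the same covering property, this maximizer equals $T$.

By uniqueness, $\Phi^t=\Phi^aX^a(t)^{-1}$ on $\{a\le t<a'\}$. Extend $\Phi^a$ by zero before $a$. Then, a.e. on the chart,
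$$A(t)=Y^a(t-)X^a(t-)^{-1},\qquad X^a(t-)^\top P(t)X^a(t-)=-\mathbb E_t\mathcal Q_t,\tag{3.5}$$
where the second identity is under (H2), (H3), and
$$\mathcal Q_t=X^a(T)^\top\Psi_{xx}(\bar x(T))X^a(T)-\int_t^T\bar H_{\theta\theta}(\Phi^a,\Phi^a)\,ds.$$
This process is continuous, and by (2.3) it is bounded by $C(V_0+|\Phi^a|_a^2+V_4^a)$. Formulas (3.5) give predictable versions of $A$ and $P$, with $|A|\le K$. Part (i) is proved.

### Step 4 (an a priori estimate for the consistency equation)

For $S=(S^W,S^N)\in\mathsf H^n$, put
$$
\begin{aligned}
\mathcal N_t(S)&=\big(A(t)S^W,\ \mathcal Y(t,\cdot,S^N(\cdot))\big),\\
\mathcal R_t(S)&=S-\Sigma(t,\bar x,\bar y,\bar\zeta+\mathcal N_t(S),u(t))+\bar\Sigma(t).
\end{aligned}
$$
Equation (2.6) says that $\mathcal R_t(S)=0$.

Let $T_\ell$ be the time of the $\ell$th atom with mark in $E_0$, or $T$ if there is none. By (3.4), $\mathbb E\int_0^{T_\ell}|\mathcal N_t(0)|^2dt\le C\ell\,\mathbb EV_0$. Thus $\mathcal N_t$ and $\mathcal R_t$ are well defined a.e., and they are uniformly Lipschitz.

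**Lemma 3.3.** *Almost everywhere, for all $S_1,S_2\in\mathsf H^n$,*
$$|S_1-S_2|\le(1+KL)\,|\mathcal R_t(S_1)-\mathcal R_t(S_2)|.\tag{3.6}$$

*Proof.* By separability and density, it suffices to treat fixed $S_1,S_2$ whose jump parts vanish outside a set $E_1\supset E_0$ of finite measure. Fix $\ell$. Let $t<T$ satisfy (2.2) and be a mean-square Lebesgue point of $A(s)$, $\mathbf 1_{\{s<T_\ell\}}\mathcal N_s(S_i)$ and $\mathbf 1_{\{s<T_\ell\}}\mathcal R_s(S_i)$. We work on an arbitrary event $B\in\mathcal F_t$ contained in $\{t<T_\ell\}$. All orders of magnitude in this proof are in $L^2(B)$.

Let $\rho$ be the minimum of $t+\varepsilon$ and the first atom time after $t$ with mark in $E_1$. Note that $\rho\le T_\ell$ on $B$. Use the control $u$ on $]t,\rho]$. After $\rho$, use $v$ if $\rho$ is an atom time with mark in $E_0$, and $\bar u$ otherwise.

For $S=S_i$, put
$$(\hat x,\hat y)(s)=\int_t^s(S,\mathcal N(S))\,dM,\qquad s\le\rho.$$
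Define $\Theta_i=\bar\Theta+(\hat x,\hat y,\mathcal N(S))$ before $\rho$. From $\rho$ on, let $\Theta_i$ be the exact solution started at $\bar x(\rho)+\hat x(\rho)$. We claim that $\Theta_i$ has defect $o(\sqrt\varepsilon)$ for the forcing $\Sigma^\circ=\mathbf 1_{]t,\rho]}\mathcal R(S_i)$.

The drift errors on $]t,\rho]$ contribute $o(\sqrt\varepsilon)$, by the Cauchy–Schwarz inequality. The error in the forward integrand is at most $L(|\hat x|+|\hat y|)$, and it contributes $O(\varepsilon)$. It remains to estimate the mismatch $y_i(\rho)-\bar y(\rho)-\hat y(\rho)$. Put $\chi(s)=S^W(W(s)-W(t))$. Uniformly for $s<\rho$,
$$\hat x(s)=\chi(s)+O(\varepsilon),\qquad\hat y(s)=A(t)\chi(s)+o(\sqrt\varepsilon).\tag{3.7}$$

If $\rho$ is an atom time with mark in $E_1$, the Lipschitz property of $\mathcal Y$ bounds the mismatch by $K|\hat x(\rho-)|+|\hat y(\rho-)|$. This event has probability $O(\varepsilon)$ and is independent of $W$, so it contributes $o(\sqrt\varepsilon)$.

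Otherwise $\rho=t+\varepsilon$, and the later control is $\bar u$. Let $\chi_R=\chi(t+\varepsilon)\mathbf 1_{\{|\chi(t+\varepsilon)|\le R\sqrt\varepsilon\}}$. By dominated convergence, $\bar\Theta+\Phi^t\chi_R$ has defect $o(\sqrt\varepsilon)$ on $[t+\varepsilon,T]$. Its $(x,y)$-value at $t+\varepsilon$ is $(\bar x+\chi_R,\bar y+A(t)\chi_R)+o(\sqrt\varepsilon)$. Also, $(\chi(t+\varepsilon)-\chi_R)/\sqrt\varepsilon\to0$ in $L^2$ as $R\to\infty$, uniformly in $\varepsilon$. Lemma 3.1, (1.3) and (3.7) show that the mismatch is again $o(\sqrt\varepsilon)$. The claim follows.

The processes $\Theta_1,\Theta_2$ have the same control and the same initial value. Lemma 3.1 and (1.3) therefore give
$$\Big(\mathbb E\mathbf 1_B\!\int_t^\rho|\mathcal N(S_1)-\mathcal N(S_2)|^2ds\Big)^{1/2}\le K\Big(\mathbb E\mathbf 1_B\!\int_t^\rho|\mathcal R(S_1)-\mathcal R(S_2)|^2ds\Big)^{1/2}+o(\sqrt\varepsilon).$$
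Divide by $\sqrt\varepsilon$ and let $\varepsilon\to0$. Since $B$ and $\ell$ are arbitrary,
$$|\mathcal N_t(S_1)-\mathcal N_t(S_2)|\le K|\mathcal R_t(S_1)-\mathcal R_t(S_2)|.$$
Now (3.6) follows from the definition of $\mathcal R_t$. ∎

### Step 5 (solvability of the consistency equation)

Uniqueness follows from (3.6). For existence, regard $\mathcal R$ as a Lipschitz map on the Hilbert space $\mathcal L$ of square-integrable predictable $\mathsf H^n$-valued processes on $]0,T_\ell]$.

Fix $S\in\mathcal L$. Apply Lemma 3.2 at each atom, along the solution restarted with $\xi=S^N(\tau_j,e_j)$. This gives a predictable matrix $A^S(t,e)$, bounded by $K$, which is the derivative of $\mathcal Y$ at that point in the sense of that lemma. By the compensation formula and dominated convergence, $\mathcal N$ is Gâteaux differentiable at $S$. Hence so is $\mathcal R$, and its derivative acts pointwise as
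$$D_t=\mathrm{Id}-\Sigma_\zeta(t,\bar x,\bar y,\bar\zeta+\mathcal N_t(S),u)\operatorname{diag}\big(A(t),A^S(t,\cdot)\big).$$
By (3.6) and separability, a.e. we have $|S'|\le(1+KL)|D_tS'|$ for all $S'\in\mathsf H^n$.

We show that $D_t$ is onto. By (H1), it is a compact perturbation of $\operatorname{diag}(\mathrm{Id},\Upsilon)$, where $\Upsilon$ is multiplication by a bounded $n\times n$ matrix function. A measurable polar decomposition gives $\Upsilon(e)=O(e)|\Upsilon(e)|$ with $O(e)$ orthogonal. Up to a unitary factor, $D_t$ is therefore a compact perturbation of a self-adjoint operator.

Compact perturbations preserve the semi-Fredholm property and the index [18, Chapter IV, §5], and a self-adjoint semi-Fredholm operator has index zero. Since $D_t$ is bounded below, it is injective of index zero, and so it is invertible. Its inverse $(D_t^*D_t)^{-1}D_t^*$ is strongly predictable, by a Neumann series.

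We finish with the surjectivity argument of Ekeland [19]. Let $0<\vartheta<(1+KL)^{-1}$. His variational principle provides $S\in\mathcal L$ such that
$$\|\mathcal R(S'')\|\ge\|\mathcal R(S)\|-\vartheta\|S''-S\|\quad\text{for all }S''\in\mathcal L.$$
Take $S''=S-\delta D^{-1}\mathcal R(S)$, so that $\mathcal R(S'')=(1-\delta)\mathcal R(S)+o(\delta)$. Letting $\delta\downarrow0$ gives $\|\mathcal R(S)\|\le\vartheta(1+KL)\|\mathcal R(S)\|$. Hence $\mathcal R(S)=0$. The solutions for different $\ell$ agree by uniqueness, and (ii) is proved.

### Step 6 (localization)

From now on $(S,\Delta\zeta)$ solves (2.6). We treat (iii) and (iv) together, putting $\lambda=1$ for (iii) and $\lambda=2$ for (iv).

Fix a chart $]a,a']$ and write $\Phi=\Phi^a=(X,Y,Z)$. Let $V=V_0+|\Phi|_a^2$, adding $V_4^a$ when $\lambda=2$. Let $\mu(s)=\mathbb E_sV\ge1$. At a point of the chart, call a mark $e$ *regular* if
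$$e\notin E_0,\qquad|\mu^+(s,e)-\mu(s-)|\le1,\qquad|X^+(s,e)-X(s-)|\le\tfrac14,\qquad|\Delta g(s,e)|\le1,$$
and *irregular* otherwise. Then
$$\nu(s):=\int_{\rm irregular}\mu^+(s,e)\,\pi(de)<\infty\quad\text{a.e.}$$
Indeed, the marks that violate the first, third or fourth condition form a set of finite measure, by Chebyshev's inequality. As for the second condition, $\mu$ has finitely many jumps larger than $1$, and the sum of its values at the first $i$ of them has expectation at most $i\,\mathbb EV$.

Let $\Gamma$ be any predictable subset of the chart on which $\mu(s-)$, $\nu$, $\Lambda$, $|\Phi(s)|$, $|S|$ and $|\Delta\zeta|$ are bounded. If $\lambda=1$, require also that $\Gamma\subset\mathcal D$ and that $\|\Delta g\|_{L^1(\pi)}$ is bounded on $\Gamma$. Countably many such sets exhaust the region under consideration. Constants may now depend on $\Gamma$.

When $\lambda=2$, define $\eta=(\eta^W,\eta^N)$ on $\Gamma$ by
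$$\eta^W=X(s-)^{-1}\Delta\sigma,\qquad\eta^N=\mathbf 1_{\rm regular}\,(X^+)^{-1}\Delta g.$$
Then $|\eta^N|\le4|\Delta g|$. When $\lambda=1$, put $\eta=0$.

Suppose that $\lambda=2$, and consider a regular atom in $\Gamma$. The process $\bar\Theta+\Phi\eta^N(\tau_j,e_j)$ starts from $\bar x(\tau_j)+\Delta g$. By (2.3), its Taylor remainders are at most $|\eta^N|^2[\Phi]_F^2$. Since $\mu(\tau_j)\le C$, Lemma 3.1 gives
$$\|w^{j,\Delta g}-\Phi\eta^N\|_{\tau_j}\le C|\Delta g|^2,\qquad\text{and hence}\qquad|\Delta c-Y^+\eta^N|\le C|\Delta g|^2.\tag{3.8}$$
Moreover, $|\mathcal B_{\tau_j}(\Phi\eta^N,\bar u)|\le C|\eta^N|^2V$.

Combining these estimates with (3.2)–(3.4), we find on $\Gamma$, for both values of $\lambda$,
$$|\mathcal E(s,e,\Delta g)|\le
\begin{cases}C|\Delta g|^\lambda,&e\text{ regular},\\ C(\mu^++|\Delta g|^2),&e\text{ irregular}.\end{cases}\tag{3.9}$$
So the integral in (2.7) converges absolutely, and $\mathcal G$ is bounded on $\Gamma$.

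### Step 7 (a stopped spike variation)

Put $\delta=\varepsilon^{1/\lambda}$. A regular mark is *small* if $|\Delta g|\le\delta$, and *medium* otherwise. A mark is *large* if it is medium or irregular. The processes
$$\alpha_\delta(s)=\mathbf 1_\Gamma\int_{\rm regular}|\Delta g|^{\lambda-1}(|\Delta g|\wedge\delta)\,d\pi$$
are uniformly bounded and decrease to $0$ as $\delta\downarrow0$. On $\Gamma$,
$$\pi({\rm medium})\le\frac{\alpha_\delta}\varepsilon,\qquad\int_{\rm small}|\Delta g|^\lambda d\pi\le\alpha_\delta,\qquad\int_{\rm medium}|\Delta g|^{\lambda-1}d\pi\le\frac{\alpha_\delta}\delta.\tag{3.10}$$

Fix $t<T$ that is a Lebesgue point of $\mathbb E|\Phi(s)|^2$, of $\mathbb E[\mathbf 1_\Gamma\mathcal G(s)]$, and of every $\mathbb E\alpha_{1/i}(s)$. Almost every $t$ qualifies. Using the monotonicity in $\delta$,
$$\mathbb E\int_t^{t+\varepsilon}|\Phi|^2ds=O(\varepsilon),\qquad\mathbb E\int_t^{t+\varepsilon}\alpha_\delta\,ds=o(\varepsilon).\tag{3.11}$$

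Fix $R\ge1$; error terms may depend on it. Put $\chi^\circ(s)=\int_t^s\mathbf 1_\Gamma\eta\,dM$. Let $\rho$ be the smallest of the following three times:

- $t+\varepsilon$;
- the first time at which $|\chi^\circ|\ge R\sqrt\varepsilon$;
- the first atom time after $t$ that lies in $\Gamma$ and has a large mark.

Let $\Omega^*$ be the event that $\rho$ equals the third time, and let $e^*$ be the corresponding mark. Let $\Omega^{\rm irr}\subset\Omega^*$ be the event that $e^*$ is irregular. Put $I=\Gamma\cap\,]t,\rho]$. The compensation formula, (3.10), (3.11) and Doob's inequality give
$$\mathbf P(\Omega^*)\to0,\qquad\mathbb E[\mathbf 1_{\Omega^{\rm irr}}V]=\mathbb E\int_I\nu\,ds\le C\varepsilon,\qquad\limsup_{\varepsilon\to0}\mathbf P(\rho<t+\varepsilon)\le\frac{C_0}{R^2},\tag{3.12}$$
where $C_0$ does not depend on $R$.

Define the admissible control
$$u^\varepsilon=\begin{cases}u&\text{on }I,\\ v&\text{after }\rho,\text{ on }\Omega^*\cap\{e^*\in E_0\},\\ \bar u&\text{elsewhere}.\end{cases}$$
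Let $\chi$ be $\chi^\circ$ stopped at $\rho$, with its jump at $\rho$ removed on $\Omega^*$, and let $\chi=0$ before $t$. Then $|\chi|\le(R+4)\sqrt\varepsilon$, and $\chi$ vanishes up to time $a$.

On $\Omega^*\cap\{\rho=\tau_j\}$, let $w^*=w^{j,\Delta g(\rho,e^*)}$ from time $\rho$ on. Put $w^*=0$ elsewhere. By (3.4), $\mathbb E|w^*|_\rho^2\le C\varepsilon$. Our approximation to the perturbation of the state is
$$\hat w=(\hat x,\hat y,\hat\zeta)=\Phi\chi+w^*+\mathbf 1_I(0,0,\Delta\zeta).\tag{3.13}$$
It satisfies $\mathbb E|\hat w|_0^2=O(\varepsilon)$.

**Lemma 3.4.** *For the control $u^\varepsilon$, the process $\bar\Theta+\hat w$ has defect $O(\varepsilon)$ in $L^2$.*

*Proof.* There is no error before $t$.

*The interval $]t,\rho]$.* By (2.6) and the Lipschitz condition,
$$\Sigma(\bar\Theta+\hat w,u^\varepsilon)-\bar\Sigma=\mathbf 1_IS+O(\sqrt\varepsilon|\Phi|).$$
The corresponding increments of $b$ and $f$ are $O(1+\sqrt\varepsilon|\Phi|)$.

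If $\lambda=2$, then on this interval
$$\hat x=X\chi^\circ+\int_t^\cdot\!\!\int_{\rm irregular}\mathbf 1_I\Delta g\,dN,\qquad\hat y=Y\chi^\circ+\int_t^\cdot\!\!\int_{\rm large}\mathbf 1_I(\Delta c-Y^+\eta^N)\,dN.$$
Apply the product rule, using (3.5). The martingale integrands of $\hat x$ and $\hat y$ are, respectively,
$$\bar\Sigma_\theta\Phi\chi+\mathbf 1_IS\qquad\text{and}\qquad\hat\zeta-\mathbf 1_I\big(0,\mathbf 1_{\rm small}(\Delta c-Y^+\eta^N)\big).$$
By (3.8), the last correction has norm $O(\sqrt\varepsilon)$ in $\mathsf H^m$. Both drifts are $O(1+\sqrt\varepsilon|\Phi|)$. Here we use the bounds defining $\Gamma$ for the covariation terms and the irregular marks, and (3.8) for the medium marks.

If $\lambda=1$, then $\Delta\sigma$ and $\Delta z$ vanish on $I$, and
$$(\hat x,\hat y)=\int_t^\cdot\!\!\int_{\rm large}\mathbf 1_I(\Delta g,\Delta c)\,dN.$$
Since $|\Delta c|\le K|\Delta g|$ on regular marks, the drifts are bounded. The martingale integrands differ from $\mathbf 1_I(S,\Delta\zeta)$ only on small marks. By (3.10), this difference has squared norm at most $C\varepsilon\alpha_\delta$.

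In both cases, the drift errors are $O(1+\sqrt\varepsilon|\Phi|)$ and the integrand errors are $O(\sqrt\varepsilon(1+|\Phi|))$. They act on an interval of length at most $\varepsilon$. By (3.11), they contribute $O(\varepsilon)$ to the defect.

*After $\rho$.* Here $\chi$ is constant. The errors in the coefficients and in the terminal condition are
$$Q_F=F(\bar\Theta+w^*+\Phi\chi,u^\varepsilon)-F(\bar\Theta+w^*,u^\varepsilon)-\bar F_\theta\Phi\chi .$$
They vanish if $\lambda=1$. For $\lambda=2$, put
$$\mathfrak q=\int_\rho^T(|Q_b|+|Q_f|)\,ds+\Big(\int_\rho^T|Q_\Sigma|^2ds\Big)^{1/2}+|Q_h|.$$
On $\Omega^{\rm irr}$, the Lipschitz condition gives $\mathfrak q^2\le C\varepsilon V$. By (3.12), this has expectation $O(\varepsilon^2)$ on that event.

Off $\Omega^{\rm irr}$, the control after $\rho$ is $\bar u$. Put $\eta^*=\mathbf 1_{\Omega^*}\eta^N(\rho,e^*)$ and $w'=w^*-\Phi\eta^*$. Applying (2.3) twice,
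$$|Q_F|\le|\chi|\,[\Phi]_F\big((|\chi|+|\eta^*|)[\Phi]_F+|w'|^{1/2}\big).$$
The Cauchy–Schwarz inequality gives
$$\mathfrak q^2\le C\varepsilon\big(\varepsilon V+|\eta^*|^2V+V^{1/2}|w'|_\rho\big).$$
The last two terms vanish unless $\rho$ is a medium atom. In that case $\mu(\rho)\le C$, and (3.8) bounds their $\mathcal F_\rho$-conditional expectation by $C|\Delta g(\rho,e^*)|^2$. This has expectation $O(\varepsilon)$ on $\Omega^*$. Hence
$$\mathbb E\mathfrak q^2=O(\varepsilon^2),\tag{3.14}$$
and the lemma is proved. ∎

### Step 8 (the variational inequality)

We prove that
$$J(u^\varepsilon)-J(\bar u)=\mathbb E\int_I\mathcal G(s)\,ds+o(\varepsilon).\tag{3.15}$$

Let $\bar\Theta+w^\varepsilon$ be the true state for $u^\varepsilon$. Lemmas 3.1 and 3.4 give $\|w^\varepsilon-\hat w\|_0=O(\varepsilon)$. Since $\hat y(0)=0$, the remainder in (3.2) is $o(\varepsilon)$.

For $w=(x,y,\zeta)$ on the segment from $\hat w$ to $w^\varepsilon$, consider
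$$H_\theta(\bar\Theta+w,u^\varepsilon)-\bar H_\theta\qquad\text{and}\qquad\Psi_x(\bar x(T)+x(T))-\Psi_x(\bar x(T)).$$
Both tend to $0$ in measure, because $w\to0$ in $\mathcal M[0,T]$, the set $\{u^\varepsilon\ne\bar u\}$ has vanishing measure, and the gradients are continuous. Their squares are uniformly integrable by (H1), so they tend to $0$ in $L^2$. The mean value formula now gives
$$J(u^\varepsilon)-J(\bar u)=\mathbb E\mathcal B_0(\hat w,u^\varepsilon)+o(\varepsilon).\tag{3.16}$$
We evaluate the right side in three parts.

*The interval $]t,\rho]$.* The integrand of $\mathcal B_0$ is
$$\mathbf 1_I\big[\bar H-H(s,\bar x,\bar y,\bar\zeta+\Delta\zeta,u)+\langle\bar H_\zeta,\Delta\zeta\rangle\big]+O\big(\sqrt\varepsilon|\Phi|\Lambda+\varepsilon|\Phi|^2\big).\tag{3.17}$$
The remainder contributes $o(\varepsilon)$, by (3.11) and the fact that $\mathbb E\int_t^{t+\varepsilon}\Lambda^2ds\to0$.

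*After $\rho$, on $\Omega^*$.* For $\lambda=2$, define $Q_l$ and $Q_\phi$ in the same way as $Q_F$. Then
$$
\begin{aligned}
&\mathcal B_\rho(w^*+\Phi\chi,u^\varepsilon)-\mathcal B_\rho(w^*,u^\varepsilon)\\
&\qquad=Q_\phi+\langle q(T),Q_h\rangle-\int_\rho^T\big(\langle p,Q_b\rangle-\langle q,Q_f\rangle+\langle\kappa,Q_\Sigma\rangle-Q_l\big)ds.
\end{aligned}
$$
Use the Lipschitz continuity of $l_\theta,\phi_x$ off $\Omega^{\rm irr}$, and their linear growth on $\Omega^{\rm irr}$. The difference is then bounded in absolute value by
$$CV^{1/2}\big(\mathfrak q+\sqrt\varepsilon\,|w^*|_\rho+\varepsilon V^{1/2}+\sqrt\varepsilon\,\mathbf 1_{\Omega^{\rm irr}}V^{1/2}\big).$$
The bracket is $O(\varepsilon)$ in $L^2$, by (3.12) and (3.14). Since $\mathbb E[\mathbf 1_{\Omega^*}V]\to0$, the difference contributes $o(\varepsilon)$. For $\lambda=1$ it is zero.

By (3.2) and the compensation formula,
$$
\begin{aligned}
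\mathbb E[\mathbf 1_{\Omega^*}\mathcal B_\rho(w^*,u^\varepsilon)]&=\mathbb E\int_I\int_{\rm large}\mathcal E(s,e,\Delta g)\,d\pi\,ds\\
&=\mathbb E\int_I\int_{\mathbf E}\mathcal E(s,e,\Delta g)\,d\pi\,ds+o(\varepsilon).
\end{aligned}\tag{3.18}
$$
The small marks were restored using (3.9)–(3.11).

*After $\rho$, off $\Omega^*$.* This part is zero if $\lambda=1$. Let $\lambda=2$, and write $\chi=\chi(\rho)$. Since $|\chi|\le(R+4)\sqrt\varepsilon$, hypothesis (H2) and dominated convergence give
$$\mathcal B_\rho(\Phi\chi,\bar u)=\tfrac12\chi^\top\mathcal Q_\rho\chi+o(\varepsilon)\quad\text{in }L^1.$$
Write $\chi=\chi_1-\chi_2$, where
$$\chi_1=\int_I(\eta^W,\mathbf 1_{\rm small}\eta^N)\,dM,\qquad\chi_2=\int_I\int_{\rm medium}\eta^N\,d\pi\,ds.$$
By (3.10) and (3.11), $\chi_2/\sqrt\varepsilon$ is bounded and tends to $0$ in probability.

Put $\Pi_s=\mathbb E_s\mathcal Q_s$. In $L^1$, we have $\mathbf 1_{\Omega\setminus\Omega^*}\mathcal Q_\rho\to\mathcal Q_t$ and $\mathbb E_{t+\varepsilon}\mathcal Q_t\to\Pi_t$. The variable $\chi/\sqrt\varepsilon$ is bounded and $\mathcal F_{t+\varepsilon}$-measurable. Hence this part equals
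$$\tfrac12\mathbb E[\chi_1^\top\Pi_t\chi_1]+o(\varepsilon).$$

Apply the isometry conditionally on $\mathcal F_t$. The small jumps contribute at most $C\,\mathbb E[|\Pi_t|\int_I\alpha_\delta\,ds]$. This is $o(\varepsilon)$, because $\varepsilon^{-1}\int_I\alpha_\delta\,ds$ is bounded and tends to $0$ in probability. In the Brownian term we may replace $\Pi_t$ by $\Pi_s$, since $\Pi$ is right continuous in $L^1$. By (3.5), what remains is
$$-\tfrac12\,\mathbb E\int_I\operatorname{tr}\big(\Delta\sigma^\top P(s)\Delta\sigma\big)ds+o(\varepsilon).\tag{3.19}$$

Combining (3.16)–(3.19) proves (3.15).

Now let $\bar u$ be optimal, so that the left side of (3.15) is nonnegative. Divide by $\varepsilon$ and let $\varepsilon\to0$. By (3.12) and the choice of $t$,
$$\mathbb E[\mathbf 1_\Gamma(t)\mathcal G(t)]\ge-C_0R^{-2}\sup_\Gamma|\mathcal G|.$$
Letting $R\to\infty$ gives $\mathbb E[\mathbf 1_\Gamma(t)\mathcal G(t)]\ge0$ for almost every $t$. The same argument applies to $\Gamma\cap\{\mathcal G<0\}$, which must therefore be a null set. This proves (iii) and (iv). ∎

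## 4. A Linear Quadratic Example and Two Variants

Throughout this section, $n=m=d=T=1$, $\mathbf U=\{0,1\}$, and $\pi$ is a unit point mass. We test $\bar u=0$. Since $\sigma=0$ in each example, part (iii) applies everywhere.

The first two examples use the system
$$
\begin{gathered}
dx=(u-\psi(c))\,d\widetilde N,\qquad dy=z\,dW+c\,d\widetilde N,\qquad x(0)=0,\quad y(1)=h(x(1)),\\
J(u)=\mathbb E\Big[\tfrac12\int_0^1u^2dt-x(1)^2\Big].
\end{gathered}\tag{4.1}
$$

**Example 4.1 (the integrand $c$ cannot be frozen).** Let $h(x)=x$ and $\psi(c)=c$. To meet the growth condition of [1] literally, one may instead take a bounded nondecreasing smooth $\psi$, with bounded derivatives, such that $\psi(c)=c$ on $[-1,1]$. The computation is the same for both choices.

With any forcing, martingale representation determines $x-y$ and its integrands. Since $c\mapsto c+\psi(c)$ has a Lipschitz inverse, (H0) follows. Without forcing, $x=y$, $z=0$ and $c=u/2$. Therefore
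$$J(u)=\tfrac14\,\mathbb E\int_0^1u^2dt,$$
and $\bar u=0$ is optimal.

The first-order adjoint processes vanish. In the notation of [1], equation (2.11) there gives $P_1=2$ and $K_1=0$. At $u=1$, its maximum condition (2.13) reads $\frac12-1\ge0$. Thus [1, Theorem 2.1] is false as stated.

In our theorem, with $E_0=\emptyset$, we have $\mathcal Y(\xi)=\xi$ and $\mathcal E(\xi)=-\xi^2$. Equation (2.6) gives $\Delta g=\Delta c=\frac12$, so $\mathcal G=\frac14$, which is the exact cost rate. Here $\mathcal E$ is quadratic. The failure therefore comes from the coupling, and it differs from the failure of the Tang–Li term found in [13].

**Example 4.2 (the consistency equation cannot be linearized).** Keep $\psi(c)=c$. Let $h$ be smooth and nondecreasing with bounded derivatives, with $h(x)=x$ near $0$ and $h(3/4)=1/4$.

To check (H0), note that the terminal condition expresses $y(1)$ as a function of $x(1)+y(1)$ with Lipschitz constant less than $1$. In turn, $x(1)+y(1)$ equals $y(\tau)+\int_\tau^1z\,dW$ plus terms determined by the data. The map from $y(1)$ to this variable is $1$-Lipschitz in $L^2$. The contraction principle gives (H0).

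Near the state trajectory of $\bar u$, all data coincide with those of Example 4.1, for both control values. So no necessary condition built only from the data and their derivatives along that trajectory can reject $\bar u$. Now, however, $\mathcal Y(\xi)=h(\xi)$. At $u=1$, equation (2.6) becomes $\Delta g+h(\Delta g)=1$. Hence $\Delta g=\frac34$ and
$$\mathcal G=\tfrac12-\tfrac9{16}<0.$$
Theorem 2.1 shows that $\bar u$ is not optimal.

**Example 4.3 (branches are stronger than spikes).** Let $dx=u\,dt$, $x(0)=0$, $f=0$ and $y(1)=x(1)$, with
$$J(u)=-2\,\mathbb Ex(1)^2+y(0)+2y(0)^2.$$
Every deterministic control has $J=x(1)\ge0$. Every control supported on a time set of length at most $\frac12$ has $J\ge\mathbb E[x(1)(1-2x(1))]\ge0$. Thus neither kind of control improves on $\bar u=0$.

Here $q=1$ and $p=-1$. Take $u=\bar u$ and the branch $v\equiv1$, $E_0=\mathbf E$. Then
$$\mathcal G(t)=(1-t)-2(1-t)^2,$$
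which is negative for $t<\frac12$. Hence $\bar u$ is not optimal.

## 5. Concluding Remarks

Theorem 2.1 replaces the maximum condition of [1] by one in which $z$ and $c$ respond to the control through (2.6), and in which the cost of a jump is computed exactly. By (3.15), $\mathcal G$ is the actual first variation of the cost along the stopped spikes used in the proof.

Three restrictions remain. Hypothesis (H0) is required from every stopping time. Outside $\mathcal D$ we need (H3), which we have not derived from (H0) in general; Proposition 2.2 gives classes in which it holds automatically. Finally, the exceptional null set may depend on the test control and on the branch.
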